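# The Price of Random Sampling in Noiseless Estimation of Very Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(p,C)$-smooth function is observed without noise at $n$ independent uniform points of a convex body of volume one in $\mathbb R^d$. For fixed $p$ the minimax supremum norm error is known to be of order $(\log n/n)^{p/d}$, against $n^{-p/d}$ for the best points. We let $p$ depend on $n$. For $1\le p\le c\,n^{1/d}$ we show that $\log n$ has to be replaced by $1+(\log n)/p^d$, up to constants independent of $p$. If the boundary is $C^1$, $p^d/\log n\to\infty$ and $p^d/n\to0$, then the minimax error is $C\,((e+o(1))/(\pi^dn))^{p/d}$. Under the same assumptions the best $n$ points give this formula with $1$ in place of $e$, whereas every lattice with $n$ points per unit volume gives at least $e^d$. In this range random sampling therefore costs exactly a factor $e$ in sample size, and for $d\ge2$ it is better than sampling on any lattice.

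*Keywords:* noiseless regression, minimax lower bound, exact constant, lattice design, supremum norm error

## 1. INTRODUCTION

### 1.1 Scattered Data and Random Points

Error bounds in scattered data approximation are usually expressed through the radius $h$ of the largest hole in the data. For functions with $p$ bounded derivatives the error is of order $h^p$. A grid of $n$ points has $h\asymp n^{-1/d}$, while independent uniform points leave holes of radius about $(\log n/n)^{1/d}$. Bauer, Devroye, Kohler, Krzyżak and Walk (2017) proved that a spline estimate based on such points achieves the supremum norm rate $(\log n/n)^{p/d}$ on the cube, and that no estimate has a better rate. For every fixed $p$, random points thus lose a factor $\log n$ in sample size against a grid.

### 1.2 The Problem Studied in this Paper

The constants in that result depend on $p$ in an unspecified way. This matters for infinitely differentiable functions, such as five of the six test functions of Bauer et al., because for them one wants to increase $p$ with $n$. We ask how far the logarithmic loss can then be reduced.

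Let $\Omega\subset\mathbb R^d$ be compact and convex with volume one. Let $\mathcal X_n=\{X_1,\dots,X_n\}$ consist of independent and identically distributed points, uniform on $\Omega$ unless stated otherwise. Let $p=p_n\ge1$. An estimate $m_n$ of a function $m$ may use the pairs $(X_i,m(X_i))$. For $a>0$ put

$$\Delta_n(a)=\inf_{m_n}\ \sup_{m\in\mathcal F^{(p,C)}}\mathbf P\left\{\|m_n-m\|_{\infty,\Omega}>C\left(\frac an\right)^{p/d}\right\},$$

where $\mathcal F^{(p,C)}$ is the class of $(p,C)$-smooth functions on $\mathbb R^d$. This quantity does not depend on $C$. We look for the critical value of $a$ at which it drops from one to zero. Multiplying $a$ by a factor changes the error level in the same way as dividing $n$ by it, so $a$ measures a cost in sample size.

### 1.3 Main Results

For $1\le p\le c\,n^{1/d}$ the critical value is of order $1+(\log n)/p^d$. Hence the logarithmic loss disappears precisely when $p$ is at least of order $(\log n)^{1/d}$.

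A constant loss remains. Whenever $p\to\infty$, no estimate achieves a value $a<e/\pi^d$. If $\Omega$ has a $C^1$ boundary and

$$p^d/\log n\to\infty,\qquad p^d/n\to0, \tag{1}$$

then this lower bound is sharp. Under (1) the corresponding constant is $1/\pi^d$ for optimal points and at least $e^d/\pi^d$ for lattices. So for smooth $\Omega$ and $d\ge2$, the ranking of random points and grids is the opposite of the one for fixed $p$. We also exhibit this reversal on a fixed Gevrey class.

### 1.4 Discussion of Related Results

Krieg and Sonnleitner (2024) and Krieg, Novak and Sonnleitner (2022) extended the rate of Bauer et al. to Sobolev classes, other norms and general domains. The latter paper also proposes to compare the asymptotic constants of random and optimal points. In both papers the smoothness is fixed. The general bounds surveyed by Sonnleitner and Ullrich (2023) cover very smooth classes, but use of order $N\log N$ random points to match an approximation of dimension $N$. The sampling inequalities of Rieger and Zwicknagl (2010) for infinitely smooth functions depend on $h$, so they also retain the logarithm. To our knowledge, neither the transition at $p^d\asymp\log n$ nor the factor $e$ has been found before.

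The constant $\pi^{-d}$ reflects the Nyquist density (cf. Landau (1967)), and for $d=1$ it is classical in the theory of widths (cf. Pinkus (1985)). The benefit of additional points near the boundary is also known (cf. Rieger and Zwicknagl (2014)).

Several ideas in our proofs are borrowed. The factor $e$ comes from an analogue, for random points, of Szegő's prediction formula and of its half-plane version for lattices by Helson and Lowdenslager (1958). Bounding an expected log-determinant by Jensen's inequality is standard for Gaussian processes (cf. Seeger, Kakade and Foster (2008)). Our opposite bound uses the measure of Mahler (1962). For $d=1$ the expected log-determinant of a random Vandermonde matrix was studied by Tucci and Whiting (2014). To amplify probabilities we combine concentration in Hamming distance (cf. McDiarmid (1989)) with the sprinkling method of random graph theory.

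### 1.5 Notation

We write $\|x\|$ and $|x|_\infty$ for the Euclidean and the maximum norm, $S_\rho(x)$ for the closed Euclidean ball, $|A|$ for volume, and $\|f\|_{\infty,A}=\sup_A|f|$. Throughout, $p=k+s$ with $k\in\mathbb N_0$ and $0<s\le1$, and $q=k+1\le2p$. A function $f:\mathbb R^d\to\mathbb R$ is $(p,C)$-smooth if

$$|\partial^\alpha f(x)-\partial^\alpha f(z)|\le C\|x-z\|^s\qquad(|\alpha|=k,\ x,z\in\mathbb R^d).$$

We abbreviate $\mathcal F_p=\mathcal F^{(p,1)}$. We call $\Omega$ *smooth* if $d=1$ or its boundary is $C^1$. A *sample of intensity $\mu$ on $B$* consists of a binomial number, with mean $\mu|B|$, of independent uniform points of $B$. The positive constants $c_1,c_2,\dots$ depend at most on $d$ and $\Omega$.

### 1.6 Outline

Section 2 introduces the estimate, and Section 3 states the theorems. Section 4 applies them to a Gevrey class. The proofs are in Section 5, apart from one Fourier estimate, which is in the appendix.

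## 2. DEFINITION OF THE ESTIMATE

### 2.1 The Main Idea

We first explain the results informally. Rescale so that there is one point per unit volume. Exploiting $p$ derivatives takes about $p^d$ neighboring points, so holes of volume $\log n$ become harmless once $p^d\gg\log n$.

A function in $\mathcal F_p$ can contain the frequency $\xi$ with amplitude about $|\xi|_\infty^{-p}$, and the points resolve the frequencies in $[-\pi,\pi]^d$. In the interior the error is the largest unresolved amplitude, $\pi^{-p}$. At the boundary the data lie on one side only, and the error is the geometric mean of the resolved amplitudes. Since

$$\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\log\frac{\pi}{|\xi|_\infty}\,d\xi=\frac1d, \tag{2}$$

this mean is $(e/\pi^d)^{p/d}$. A lattice lies on parallel hyperplanes, so it incurs the larger one-dimensional mean $(e/\pi)^p$.

### 2.2 The Midpoint Estimate

Let $m_n^*(x)$ be the midpoint of the interval of values $f(x)$, where $f\in\mathcal F^{(p,C)}$ ranges over the interpolants of the data. If this interval is empty or unbounded, put $m_n^*(x)=0$. For finite $P\subset\Omega$ let

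$$r_p(P)=\sup\{\|f\|_{\infty,\Omega}:f\in\mathcal F_p,\ f|_P=0\},\qquad A_n(P)=n\,r_p(P)^{d/p}.$$

Half the difference of two interpolants is $(p,C)$-smooth and vanishes at the sample points. Therefore

$$\|m_n^*-m\|_{\infty,\Omega}\le C\,r_p(\mathcal X_n)\quad(m\in\mathcal F^{(p,C)}),\qquad \Delta_n(a)\le\mathbf P\{A_n(\mathcal X_n)>a\}. \tag{3}$$

For deterministic $P$, the number $C\,r_p(P)$ is exactly the minimax error, because $f$ and $-f$ give the same data when $f|_P=0$. These are standard facts of optimal recovery. We make no claim about the computational cost or the numerical stability of $m_n^*$.

## 3. MAIN RESULTS

We state lower bounds for $\Delta_n$ and upper bounds for $A_n$. By (3), each is the stronger of the two possible forms.

**Theorem 1.** *There are $c_1,c_2,c_3>0$ such that for every sequence $1\le p_n\le c_1n^{1/d}$, with $a_n=1+(\log n)/p_n^d$,*

$$\Delta_n(c_2a_n)\to1\qquad\text{and}\qquad\mathbf P\{A_n(\mathcal X_n)\le c_3a_n\}\to1 .$$

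The next theorem identifies the loss that remains for large $p$.

**Theorem 2.** *(a) If $p_n\to\infty$, then $\Delta_n(a)\to1$ for every $a<e/\pi^d$.*

*(b) If $\Omega$ is smooth and (1) holds, then $A_n(\mathcal X_n)\to e/\pi^d$ in probability. In particular, $\Delta_n(a)\to0$ for every $a>e/\pi^d$.*

We compare this with other designs. Here $\Omega$ need not be smooth.

**Theorem 3.** *Assume (1).*

*(a) The infimum of $A_n(P)$ over all sets $P\subset\Omega$ of at most $n$ points tends to $1/\pi^d$. For every $a>1/\pi^d$ there is a density on $\Omega$, independent of $n$ and bounded away from zero and infinity, such that points drawn from it satisfy $\mathbf P\{A_n(\mathcal X_n)\le a\}\to1$.*

*(b) If $\Lambda_n$ is any translate of any lattice with determinant $1/n$, then*

$$\liminf_{n\to\infty}A_n(\Lambda_n\cap\Omega)\ge e^d/\pi^d .$$

**Remark 1.** All statements except Theorem 2(b) apply to the cube in every dimension. We do not determine the exact constant for the uniform distribution on the cube when $d\ge2$, nor the constant in the window $p^d\asymp\log n$. Note also that a limit of $A_n$ determines the error itself only up to a factor $e^{o(p)}$.

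## 4. APPLICATION TO A GEVREY CLASS

The advantage of random points over lattices also occurs on a class that does not change with $n$. For $\gamma>1$ let $\mathcal G_\gamma$ consist of all $f\in C^\infty(\mathbb R^d)$ with $\|\partial^\alpha f\|_\infty\le(|\alpha|!)^\gamma$ for every $\alpha$. Put $M_n=\gamma\,(\pi^dn)^{1/(d\gamma)}$.

**Corollary 1.** *Let $\Omega$ be smooth and $\varepsilon>0$. There is an estimate based on $n$ uniform points such that, with probability tending to one,*

$$\sup_{m\in\mathcal G_\gamma}\|m_n-m\|_{\infty,\Omega}\le\exp\left(-\frac{(1-\varepsilon)M_n}{e^{1/(d\gamma)}}\right).$$

*For $\Lambda_n$ as in Theorem 3 and large $n$, every estimate based on the values on $\Lambda_n\cap\Omega$ satisfies*

$$\sup_{m\in\mathcal G_\gamma}\|m_n-m\|_{\infty,\Omega}\ge\exp\left(-\frac{(1+\varepsilon)M_n}{1+1/\gamma}\right).$$

For $d\ge2$ we have $e^{1/(d\gamma)}<1+1/\gamma$. The worst case error of a lattice then exceeds that of random points by a factor exponential in $n^{1/(d\gamma)}$.

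## 5. PROOFS

We take $C=1$ and use three facts repeatedly.

First, $f\in\mathcal F_p$ if and only if $\lambda^pf(\cdot/\lambda)\in\mathcal F_p$. So dilating the domain and the points by $\lambda$ multiplies all errors by $\lambda^p$.

Second, by treating $\|x-z\|\le1$ and $\|x-z\|>1$ separately,

$$\|\partial^\alpha f\|_\infty\le M\ \text{ for }|\alpha|\in\{k,q\}\quad\Longrightarrow\quad f\text{ is }(p,2dM)\text{-smooth}. \tag{4}$$

Third, by the Remez inequality of Brudnyi and Ganzburg (1973), a real polynomial $Q$ of degree at most $D$ satisfies

$$\|Q\|_{\infty,S}\le(4d|S|/|E|)^D\,\|Q\|_{\infty,E} \tag{5}$$

for every convex body $S$ and every $E\subset S$ of positive measure.

### 5.1 Proof of Theorem 1

We begin with two standard lemmas and a consequence of the second.

**Lemma 1.** *For $\rho>0$ and $l\in\mathbb N$ there is $\chi\in C^\infty(\mathbb R^d)$, equal to one on $S_{\rho/2}(0)$ and supported in $S_\rho(0)$, such that*

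$$|\partial^\alpha(\chi(x)e^{i\xi\cdot x})|\le(|\xi|_\infty+c_4l/\rho)^{|\alpha|}\qquad(|\alpha|\le l,\ \xi\in\mathbb R^d).$$

**Proof.** Convolve the indicator of $S_{3\rho/4}(0)$ with $l$ copies of a mollifier of radius $\rho/(4l)$. Letting each derivative act on a different copy gives the bound for $\xi=0$. The Leibniz rule gives the general case. □

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent and uniform on $B$. Let $V$ be a vector space of continuous real functions with $\dim V+1\le c_5N$. With probability at least $1-8e^{-c_5N}$, every $g\in V$ satisfies $|g|\le\max_i|g(Y_i)|$ on a subset of $B$ of measure at least $|B|/2$.*

**Proof.** The sets $\{g>y\}$, $g\in V$, $y\in\mathbb R$, have VC dimension at most $c_5N$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi (1996), Chapters 12 and 13), the probability that one of them covers more than a quarter of $B$ and contains no $Y_i$ is at most $8(e/c_5)^{c_5N}e^{-N/512}$. Choose $c_5$ small and apply this to $g$ and $-g$. □

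**Lemma 3.** *Let $S$ be a ball of radius $\rho$, and let $B\subset S$ with $|B|\ge\beta|S|$. Take $N\ge c_6p^d$ independent uniform points in $B$. With probability at least $1-8e^{-c_5N}$, every $f\in\mathcal F_p$ vanishing at these points satisfies $\|f\|_{\infty,S}\le(c_7\rho/(\beta p))^p$.*

**Proof.** Let $Q$ be the Taylor polynomial of $f$ of degree $k$ at the center of $S$. On $S$ we have $|f-Q|\le R:=d^k\rho^p/k!$, so $|Q|\le R$ at the points. The polynomials of degree at most $k$ form a space of dimension at most $(2p)^d$. Lemma 2 and (5) give $\|Q\|_{\infty,S}\le(8d/\beta)^kR$. Finally, $k!=q!/q\ge p^pe^{-2p}/(2p)$. □

**Proof of Theorem 1.** By convexity there is $\beta>0$ with $|\Omega\cap S_\rho(x)|\ge\beta|S_\rho(x)|$ for $x\in\Omega$ and $\rho\le1$. Put $\rho^d=c_8(p^d+\log n)/n$ with $c_8$ large. If $c_1$ is small, then $\rho\le1$ for large $n$.

Cover $\Omega$ by $O(n)$ balls of radius $\rho$ centered in $\Omega$. By Chernoff's inequality and Lemma 3, the bound of that lemma fails on a given ball with probability $O(n^{-2})$. Hence $r_p(\mathcal X_n)\le(c_7\rho/(\beta p))^p$ with probability tending to one. This is the upper bound.

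For the lower bound we first follow the empty cell argument of Bauer et al. (2017), keeping track of $p$. Place at least $c_9n/\log n$ disjoint balls of volume $(\log n)/(2n)$ in $\Omega$, and call their radius $h$. Take $\chi$ from Lemma 1 with $l=q$ and $\rho=2c_4p$. By (4) and scaling, there are bumps of height

$$(2d)^{-1}\bigl(h/(2c_4p)\bigr)^p$$

at the centers, supported in the balls, all of whose signed sums lie in $\mathcal F_p$. Choose the signs independently and uniformly.

The number $J$ of empty balls has mean tending to infinity. Its variance is at most its mean, since the events that two balls are empty are negatively correlated. So $J\to\infty$ in probability. Given the data, the probability that an estimate errs by less than the bump height at all empty centers is at most $2^{-J}$. Thus $\Delta_n(c_{10}(\log n)/p^d)\to1$.

This settles the indices $n$ with $p^d\le\log n$. Along the other indices $a_n\le2$ and $p\to\infty$. There we apply Theorem 2(a), whose proof does not use Theorem 1. □

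### 5.2 Proof of Theorem 2

The first lemma extends a bound from part of a small ball to the whole ball.

**Lemma 4.** *For $M\ge1$ and $\theta,\varepsilon\in(0,1)$ there is $\eta\in(0,1]$ with the following property for all $p\ge1$. Let $g$ be real and smooth with $\|\partial^\alpha g\|_\infty\le M^p4^{|\alpha|}$ for all $\alpha$. If $|g|\le1$ on a fraction at least $\theta$ of $S_{\eta p}(0)$, then $|g|\le3e^{\varepsilon p}$ on $S_{\eta p}(0)$.*

**Proof.** Put $t=\varepsilon/\log(4d/\theta)$ and $D=\lfloor tp\rfloor$. Choose $\eta$ with $4ed\eta/t\le M^{-1/t}$. On the ball, $g$ differs from its Taylor polynomial of degree $D$ by at most

$$M^p\frac{(4d\eta p)^{D+1}}{(D+1)!}\le M^p\left(\frac{4ed\eta}{t}\right)^{D+1}\le1 .$$

By (5), that polynomial is bounded by $2e^{\varepsilon p}$ on the ball. □

We shall work in spaces of periodic functions. Fix $T,b>0$, an orthogonal matrix $U$ and a positive even function $\sigma$. Put

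$$\Gamma=(2\pi/T)\,U\mathbb Z^d,\qquad\Xi=\Gamma\cap[-b,b]^d .$$

Let $H$ be the space of real functions $g(x)=\sum_{\xi\in\Xi}g_\xi e^{i\xi\cdot x}$ with norm

$$\|g\|_H^2=\sum_{\xi\in\Xi}|g_\xi|^2/\sigma(\xi)^2 .$$

Its elements have the periods $TU\mathbb Z^d$, and its norm is translation invariant. Its reproducing kernel is $K_y(x)=K(x,y)=\sum_{\Xi}\sigma(\xi)^2e^{i\xi\cdot(x-y)}$.

In the next two lemmas we use

$$T=Lp,\qquad b=4,\qquad\sigma(\xi)=\begin{cases}(\pi/|\xi|_\infty)^p,&|\xi|_\infty\ge L^{-1/2},\\ L^{2p},&\text{otherwise.}\end{cases} \tag{6}$$

All estimates are uniform in $U$.

**Lemma 5.** *Let $0<\delta\le1/10$ and $M\ge1$. Let $L$ be sufficiently large, and then $p$ sufficiently large. Take $\chi$ from Lemma 1 with $\rho=\delta T$ and $l=3q$. Suppose that $f\in\mathcal F_p$ satisfies $|f|\le(ML)^p$ on $S_T(0)$, and put $F=\sum_{z\in TU\mathbb Z^d}(f\chi)(\cdot+z)$. Then there is $g\in H$ with*

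$$\|g\|_H\le1,\qquad\|g-\pi^pe^{-2\delta p}F\|_\infty\le(\pi/4)^p .$$

The proof is in the appendix. We now come to the main step. Consider two cases:

- *boundary case:* $B=U\bigl([0,(1-2\delta)T]\times[-T/2,T/2]^{d-1}\bigr)$ and $\kappa=1/d$;
- *interior case:* $B=U[-T/2,T/2]^d$ and $\kappa=0$.

**Lemma 6.** *For $0<\delta\le1/10$ there are $L,\eta,c>0$ such that the following holds in both cases for large $p$. With probability at least $1-e^{-cp^d}$, every $f\in\mathcal F_p$ that vanishes on a sample of intensity at least $1+7\delta$ on $B$ satisfies*

$$|f|\le\bigl(e^{\kappa+10\delta}/\pi\bigr)^p\quad\text{on }S_{\eta p}(0).$$

**Proof.** Call an event *negligible* if its probability is at most $e^{-cp^d}$ for some $c>0$ and all large $p$. Put $N=\lceil(1+\delta)T^d\rceil$. We have $(1+7\delta)(1-2\delta)>1+3\delta$. So outside a negligible event the sample has at least $N+\lceil\delta T^d\rceil$ points. We may therefore work with independent uniform points $P=(Y_1,\dots,Y_N)$ and $\lceil\delta T^d\rceil$ further *reserve points*.

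*In the first step we pass to the space $H$.* Apply Lemma 3 with $S=S_{dT}(0)$ and $L$ large. Outside a negligible event, every $f$ under consideration satisfies $|f|\le(ML)^p$ on $S$, where $M$ depends only on $d$. Fix $L\ge2/\delta$ so large that Lemma 5 applies and $2L^{-d/2}\log L\le\delta$.

On $B$ we have $F=f\chi$, so $F$ vanishes at all sample points. The function $g$ of Lemma 5 therefore satisfies

$$\|g\|_H\le1,\qquad|g|\le(\pi/4)^p\ \text{ at all sample points}. \tag{7}$$

Since $|g_\xi|\le L^{2p}$ and $\#\Xi=O(T^d)$, also $\|\partial^\alpha g\|_\infty\le L^{3p}4^{|\alpha|}$ for large $p$. Take $\eta$ from Lemma 4 for the parameters $L^3$, $\theta=\delta/16$ and $\varepsilon=\delta$. Put

$$A=S_{\eta p}(0),\qquad h=e^{(\kappa+6\delta)p}.$$

It suffices to prove that, outside a negligible event,

$$\text{every }g\text{ with (7) satisfies }|g|\le5h\text{ on a fraction at least }\delta/16\text{ of }A. \tag{8}$$

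Indeed, Lemma 4 then gives $|g|\le15he^{\delta p}$ on $A$. As $F=f$ on $A$, we obtain $|f|\le\pi^{-p}e^{2\delta p}(15he^{\delta p}+1)$ there, which implies the assertion.

*In the second step we bound a single value with positive probability.* Define

$$G_P=I+\sum_{y\in P}K_y\otimes K_y,\qquad\|g\|_P^2=\langle g,G_Pg\rangle_H=\|g\|_H^2+\sum_{y\in P}g(y)^2,$$

$$v(x,P)=\langle K_x,G_P^{-1}K_x\rangle_H=\sup\{g(x)^2:\|g\|_P\le1\}.$$

The quantity $v$ decreases when points are added. It is periodic in each point and invariant under simultaneous translation of $x$ and $P$. Let $\nu$ be the first column of $U$, and let $A^+=A\cap\{x:\nu\cdot x\ge0\}$. We claim that

$$\mathbf P\{v(x,P)\le h^2\}\ge\delta/2\qquad(x\in A^+). \tag{9}$$

The mean of $g^2$ over a period cell is $\sum|g_\xi|^2$. As a quadratic form on $H$, it has the eigenvalues $\sigma(\xi)^2$.

In the boundary case, $B$ fills at least half of a period cell. Concavity and monotonicity of $\log\det$ give, for large $p$,

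$$\mathbf E\log\det G_P\le\sum_{\xi\in\Xi}\log\bigl(1+2N\sigma(\xi)^2\bigr)\le2pT^d(1/d+2\delta). \tag{10}$$

For the last inequality, bound each term by $\log(1+2N)+2\log^+\sigma(\xi)$. The first parts contribute $O(T^d\log p)$. The second parts form a Riemann sum for the fixed bounded function $p^{-1}\log^+\sigma$. This function is supported in $[-\pi,\pi]^d$, and by (2) its mean there is at most $1/d+\delta$.

Next, $\det G_{P\cup\{y\}}=(1+v(y,P))\det G_P$. Inserting the points in decreasing order of $\nu\cdot Y_i$ yields

$$\log\det G_P=\sum_{i=1}^N\log\bigl(1+v(Y_i,P_i)\bigr),\qquad P_i=\{Y_j:\nu\cdot Y_j>\nu\cdot Y_i\}.$$

Condition on $Y_i=y$ with $\nu\cdot y\ge\delta T$. Such $y$ have total probability at least $1-2\delta$. Since $0\le\nu\cdot x\le\delta T$, translation by $x-y$ maps $\{z\in B:\nu\cdot z>\nu\cdot y\}$, modulo periods, onto a subset of $B$ of the same volume. The translate of $P_i$ is distributed like the points $Y_j$, $j\ne i$, that fall in this subset. So the $i$-th summand has conditional mean at least $\mathbf E\log(1+v(x,P))$.

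All summands are nonnegative. Hence (10) gives

$$\mathbf E\log(1+v(x,P))\le2p\,\frac{1/d+2\delta}{1-2\delta}\le2p(1/d+5\delta),$$

and (9) follows from Markov's inequality.

In the interior case, put $v_i=v(Y_i,P\setminus\{Y_i\})$. The Sherman–Morrison formula and the convexity of $G\mapsto\operatorname{tr}G^{-1}$ give

$$\mathbf E\sum_{i=1}^N\frac{v_i}{1+v_i}=\mathbf E\operatorname{tr}(I-G_P^{-1})\le\sum_{\xi\in\Xi}\frac{N\sigma(\xi)^2}{1+N\sigma(\xi)^2}\le(1+o(1))T^d .$$

The last step holds because, for each $\varepsilon>0$, the terms with $|\xi|_\infty>\pi+\varepsilon$ are exponentially small in $p$. By translation invariance, $v(x,P)$ is stochastically at most $v_1$. Thus $\mathbf P\{v(x,P)>h^2\}\le(1+o(1))/(1+\delta)$, which proves (9).

*In the third step we amplify the probability.* Let $E(P)=\{x\in A^+:v(x,P)\le h^2\}$. Call $P\in B^N$ *good* if $|E(P)|\ge\delta|A^+|/4$. By (9) and Fubini's theorem, $P$ is good with probability at least $\delta/4$.

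Let $D(P)$ be the least number of points that must be changed to make $P$ good. Applying both tails of McDiarmid's inequality to $D$ gives

$$\mathbf P\{D=0\}\,\mathbf P\{D\ge tN\}\le e^{-t^2N}.$$

So $\{D\ge tN\}$ is negligible for every fixed $t>0$.

Condition on a $P$ with $D(P)<tN$. Choose a good $P'$ that differs from $P$ in fewer than $tN$ points, and put $E=E(P')$. Let $H_0\subset H$ consist of the functions vanishing at the new points of $P'$. Let $V$ be its orthogonal complement with respect to $\|\cdot\|_P$, so that $\dim V\le tN$. Decompose any $g$ satisfying (7) as $g_0+g_1$ with $g_0\in H_0$ and $g_1\in V$. Then

$$\|g_0\|_{P'}\le\|g_0\|_P\le\|g\|_P\le2,$$

so $|g_0|\le2h$ on $E$. Consequently $|g_1|\le3h$ at all reserve points in $E$.

The reserve points are independent of $E$ and $V$. The ratio $|E|/|B|$ is bounded below independently of $p$ and $t$. Outside a negligible event, $E$ therefore contains at least $c'p^d$ reserve points, where $c'>0$ does not depend on $t$. Choose $t$ so small that Lemma 2 applies to $V$ and these points.

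Outside a further negligible event, we obtain $|g_1|\le3h$ on half of $E$, simultaneously for all $g$. Since $|E|/2\ge\delta|A|/16$, this proves (8). □

For the lower bound we change the parameters of $H$. Let $T$ be the least odd integer with $T\ge p^3$, and put

$$U=I,\qquad b=\pi,\qquad\sigma(\xi)=\bigl(\pi/\max\{|\xi|_\infty,p^{-1/2}\}\bigr)^p .$$

Then $\dim H=\#\Xi=N:=T^d$, and $\log K(0,0)=O(p\log p)$.

Take $\chi$ from Lemma 1 with $\rho=p^2$ and $l=q$. For $|\alpha|\in\{k,q\}$ and $\xi\in\Xi$ we have

$$\sigma(\xi)\,(|\xi|_\infty+2c_4/p)^{|\alpha|}\le\pi^pe^{O(\sqrt p)}.$$

Since $|g_\xi|\le\sigma(\xi)\|g\|_H$, it follows from (4) that

$$\chi g\ \text{ is }\ \bigl(p,\ \pi^pe^{O(\sqrt p)}\|g\|_H\bigr)\text{-smooth for all }g\in H. \tag{11}$$

Let $Z$ be a standard Gaussian element of $H$. Its covariance function is $K$. The conditional variance of $Z(0)$ given the values of $Z$ on a fixed finite set $P$ is

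$$u(P)=\sup\{g(0)^2:\|g\|_H\le1,\ g|_P=0\}.$$

Let $S^+=S_{p^2}(0)\cap\{x^{(1)}\ge0\}$. Let $\Pi$ consist of those among $N-1$ independent uniform points of $[-T/2,T/2]^d$ that fall in $S^+$.

**Lemma 7.** *As $p\to\infty$, $(2p)^{-1}\log u(\Pi)\to1/d$ in probability.*

**Proof.** Let $Y_1,\dots,Y_N$ be independent and uniform on $[0,T]^d$. With the square matrix $W=(e^{i\xi\cdot Y_j})_{j,\xi}$,

$$\det(K(Y_i,Y_j))_{i,j}=|\det W|^2\prod_{\xi\in\Xi}\sigma(\xi)^2 .$$

Now $\det W$ is a nonzero Laurent polynomial with integer coefficients in the variables $\exp(2\pi iY_j^{(l)}/T)$. These are independent and uniform on the unit circle. By Jensen's formula, the mean of the log-modulus over one variable is at least the log-modulus of the leading coefficient in that variable. Iteration ends with a nonzero integer, so $\mathbf E\log|\det W|\ge0$. Together with (2), this gives

$$\mathbf E\log\det(K(Y_i,Y_j))_{i,j}\ge2pN(1/d-o(1)). \tag{12}$$

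The determinant equals $\prod_iu_i$, where $u_i$ is the conditional variance of $Z(Y_i)$ given the values at the points with larger first coordinate. If $Y_i^{(1)}\le T-p^2$, these include the other points in $Y_i+S^+$, taken modulo periods. Those points are distributed like a translate of $\Pi$. In any case $u_i\le K(0,0)$. Thus

$$\mathbf E\log u_i\le\left(1-\frac{p^2}T\right)\mathbf E\log u(\Pi)+\frac{p^2}{T}\log K(0,0).$$

Put $\zeta=(2p)^{-1}\log u(\Pi)-1/d$. By (12), $\liminf\mathbf E\zeta\ge0$.

Conversely, fix $0<\delta\le1/10$ and dilate $\Pi$ by $(1+8\delta)^{-1/d}$. For large $p$ the result contains a sample of intensity at least $1+7\delta$ on the box of the boundary case of Lemma 6, whose diameter is $O(p)$. That lemma and (11) give $\zeta\le19\delta$ with probability at least $1-e^{-cp^d}$.

Always $\zeta\le O(\log p)$. As $\delta$ is arbitrary, $\mathbf E\zeta^+\to0$. Combined with $\liminf\mathbf E\zeta\ge0$, this yields $\mathbf E|\zeta|\to0$. □

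**Proof of Theorem 2.** (a) Fix a small $\delta>0$ and dilate by $\lambda=(n/(1-\delta))^{1/d}$. Translate so that the dilated domain contains $0$ and lies in $\{x^{(1)}\ge0\}$. Let $P$ be the set of sample points in $S^+$.

The sample has intensity $1-\delta$. So it can be coupled to be contained, with probability tending to one, in a Poisson process of intensity $1-\delta/2$ on the half-space. Likewise, the restriction of this process to $S^+$ can be coupled to be contained in $\Pi$ with probability tending to one. Both couplings only require a comparison of the numbers of points. Since $u$ decreases when points are added, Lemma 7 gives

$$\mathbf P\{u(P)\ge e^{2p(1/d-\delta)}\}\to1 .$$

Choose $m=\pi^{-p}e^{-\delta p}\chi Z$, with $Z$ independent of the sample. With probability tending to one, $\|Z\|_H^2\le2N$, and then $m\in\mathcal F_p$ for large $p$ by (11).

The sample and the values of $Z$ on $P$ determine the data. Given these, $m(0)$ is normal with standard deviation $\pi^{-p}e^{-\delta p}\sqrt{u(P)}$. Hence, uniformly over all estimates,

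$$\mathbf P\bigl\{|m_n(0)-m(0)|\le\pi^{-p}e^{(1/d-3\delta)p}\bigr\}\le e^{-\delta p}+o(1).$$

We bound the supremum over $\mathcal F_p$ from below by the average over $m$, conditioned on $m\in\mathcal F_p$. Undoing the dilation gives

$$\Delta_n\bigl((1-\delta)e^{1-3d\delta}/\pi^d\bigr)\to1 .$$

Since $\delta$ is arbitrary, (a) follows.

(b) Take $L,\eta,c$ and $T=Lp$ as in Lemma 6, and dilate by $\lambda=(n/(1+7\delta))^{1/d}$. For $x\in\lambda\Omega$ let $\nu$ be the inner normal at a nearest boundary point $z$. Put $x'=x+\eta p\nu/2$, and let $B$ be a box of the boundary case with first axis $\nu$.

We claim that $x'+B\subset\lambda\Omega$ for large $n$, uniformly in $x$. This is clear if $\|x-z\|>2dT$. Otherwise the box lies within distance $4dT$ of $z$, at height at least $\eta p/2$ above the tangent plane. In this region the boundary has height $o(p)$, because it is $C^1$ and $T/\lambda\to0$. This proves the claim.

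So Lemma 6 controls $f$ on $S_{\eta p}(x')\supset S_{\eta p/2}(x)$. Cover $\lambda\Omega$ by $O(n)$ of the smaller balls. By (1), $ne^{-cp^d}\to0$. Therefore

$$\mathbf P\{A_n(\mathcal X_n)\le(1+7\delta)e^{1+10d\delta}/\pi^d\}\to1 .$$

Together with (a) and (3), this proves (b). □

### 5.3 Proof of Theorem 3

The lower bound for lattices uses the classical construction behind Szegő's formula.

**Lemma 8.** *Let $w:[0,\pi]\to\mathbb R$ be continuous with mean $\bar w$. Let $p\to\infty$ with $p=o(n^{1/d})$, and let $\Lambda_n$ be as in Theorem 3. Then there are smooth real functions $f_n$ vanishing on $\Lambda_n\cap\Omega$ with*

$$\|f_n\|_{\infty,\Omega}\ge e^{p(\bar w-o(1))},\qquad\|\partial^\alpha f_n\|_\infty\le\max_{0\le t\le\pi}(n^{1/d}t)^{|\alpha|}e^{pw(t)}\quad\text{for all }\alpha .$$

**Proof.** The function

$$G(z)=\exp\left(\frac p{2\pi}\int_{-\pi}^\pi\frac{e^{it}+z}{e^{it}-z}\,w(|t|)\,dt\right)$$

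is bounded and analytic in the unit disc. It satisfies $G(\bar z)=\overline{G(z)}$ and $G(0)=e^{p\bar w}$, and $|G(e^{it})|=e^{pw(|t|)}$ almost everywhere. Hence

$$\phi(y)=\frac1{2\pi}\int_{-\pi}^\pi e^{iyt}G(e^{it})\,dt$$

is real and vanishes at the positive integers. Moreover $\phi(0)=e^{p\bar w}$ and $\|\phi^{(l)}\|_\infty\le\max_tt^le^{pw(t)}$.

Fix $\varepsilon\in(0,1)$, and suppose that $|\phi|\le e^{p(\bar w-2\varepsilon)}$ on $[1,p]$. Apply Lemma 4 in dimension one, with $\theta=1/3$, to $e^{-p(\bar w-2\varepsilon)}\phi$. Evaluating at zero gives $e^{2\varepsilon p}\le3e^{\varepsilon p}$, which is false for large $p$. So $\|\phi\|_{\infty,[1,p]}\ge e^{p(\bar w-o(1))}$.

The dual lattice has determinant $n$. By Minkowski's theorem it contains $\omega\ne0$ with $|\omega|_\infty\le n^{1/d}$. After passing to an integer multiple, also $|\omega|_\infty\ge n^{1/d}/2$. Choose $y_0$ such that $\ell(x)=\omega\cdot x+y_0$ is integer valued on $\Lambda_n$ and $\min_\Omega\ell\in(0,1]$.

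Then $\ell$ takes positive integer values on $\Lambda_n\cap\Omega$. The interval $\ell(\Omega)$ has length at least $c_{11}n^{1/d}$, so it contains $[1,p]$ for large $n$. Take $f_n=\phi\circ\ell$. □

**Proof of Theorem 3.** (a) Fix a small $\delta>0$. For the lower bound, let $P$ have at most $n$ points, and dilate by $\lambda=(n/(1-2\delta))^{1/d}$. Choose odd integers $T$ with $T/p\to\infty$ and $T/\lambda\to0$, and put $N=T^d$. Disjoint cubes of side $T$ fill a fraction $1-o(1)$ of $\lambda\Omega$. So for large $n$ one of them, $B$, contains at most $(1-\delta)N$ points.

The real trigonometric polynomials with frequencies in $(2\pi/T)\mathbb Z^d\cap[-\pi,\pi]^d$ form a space of dimension $N$. Those vanishing at the points in $B$ form a subspace of dimension at least $\delta N$. Let $\Phi$ be the sum of squares of an orthonormal basis of this subspace in $L_2(B,dx/N)$. Then $\Phi\le N$, and the mean of $\Phi$ over $B$ is at least $\delta N$.

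Hence $\Phi(x)\ge\delta N/2$ at some $x$ in the concentric cube of volume $(1-\delta/2)N$. Consequently the subspace contains a $g$ of norm one with $g(x)\ge\sqrt{\delta N/2}$. Its coefficients satisfy $\sum|g_\xi|\le\sqrt N$.

Take $\chi$ from Lemma 1 with $l=q$ and $\rho=\delta T/(5d)$. Then $\chi(\cdot-x)g$ is supported in $B$ and vanishes at all points. By (4) it is $(p,\,2d\sqrt N(\pi+o(1))^q)$-smooth. Thus $A_n(P)\ge(1-2\delta-o(1))/\pi^d$, uniformly in $P$.

For the upper bound, let $\Omega_t$ be the set of points of $\Omega$ within distance $t$ of the boundary. Draw each point uniformly from $\Omega$ with probability $1-\delta$, and uniformly from $\Omega_{2t}$ otherwise. The following bounds hold with probability tending to one, for all $f\in\mathcal F_p$ vanishing on the sample.

The points of the second kind have intensity $n'=\delta n/|\Omega_{2t}|$. The proof of the upper bound in Theorem 1, with $\rho^d=c_8(p^d+\log n)/n'\to0$, gives $|f|\le(2c_3/n')^{p/d}$ on $\Omega_t$. For small fixed $t$ this is at most $(\pi^dn)^{-p/d}$.

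On $\Omega\setminus\Omega_t$ we use the points of the first kind. The interior case of Lemma 6 and a covering as in the proof of Theorem 2(b) give

$$|f|\le\left(\frac{(1+7\delta)e^{10d\delta}}{(1-\delta)\pi^dn}\right)^{p/d}.$$

Since $\delta$ is arbitrary, both assertions of (a) follow.

(b) Apply Lemma 8 with $w(t)=-\log\max\{t,\delta\}$, where $0<\delta<1/\pi$. Then $\bar w=1-\log\pi-\delta/\pi$. By (4), $f_n(n^{-1/d}\,\cdot)$ is $(p,2d/\delta)$-smooth. Hence

$$r_p(\Lambda_n\cap\Omega)\ge\frac{\delta}{2d}\,n^{-p/d}e^{p(\bar w-o(1))}.$$

Let $n\to\infty$ and then $\delta\to0$. □

### 5.4 Proof of Corollary 1

The integers $p=\lceil(\pi^dn/e)^{1/(d\gamma)}\rceil$ satisfy (1), and $\mathcal G_\gamma\subset\mathcal F^{(p,C)}$ with $C=\sqrt d\,(p!)^\gamma$. By Theorem 2(b) and (3), the error of $m_n^*$ is at most

$$\sqrt d\,(p!)^\gamma\,p^{-\gamma p}\,e^{o_{\mathbf P}(p)}=e^{-(\gamma+o_{\mathbf P}(1))p}$$

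for all $m\in\mathcal G_\gamma$. This is the first assertion.

For the second, apply Lemma 8 with $p=n^{1/(d\gamma)}$ and $w(t)=-\gamma t^{1/\gamma}$. With $y=pt^{1/\gamma}$ we have

$$(n^{1/d}t)^le^{pw(t)}=(y^le^{-y})^\gamma\le(l!)^\gamma .$$

So $f_n$ and $-f_n$ belong to $\mathcal G_\gamma$, and they give the same data. Finally, $p\bar w=-M_n/(1+1/\gamma)$. □

## References

[1] Bauer, B., Devroye, L., Kohler, M., Krzyżak, A. and Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, **160**, pp. 93–104.

[2] Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, **7**, pp. 345–356.

[3] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[4] Helson, H. and Lowdenslager, D. (1958). Prediction theory and Fourier series in several variables. *Acta Mathematica*, **99**, pp. 165–202.

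[5] Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Mathematics of Computation*, **91**, pp. 2715–2738.

[6] Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, **44**, pp. 1346–1371.

[7] Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica*, **117**, pp. 37–52.

[8] Mahler, K. (1962). On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society*, **37**, pp. 341–344.

[9] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, pp. 148–188.

[10] Pinkus, A. (1985). *$n$-Widths in Approximation Theory.* Springer, Berlin.

[11] Rieger, C. and Zwicknagl, B. (2010). Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Advances in Computational Mathematics*, **32**, pp. 103–129.

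[12] Rieger, C. and Zwicknagl, B. (2014). Improved exponential convergence rates by oversampling near the boundary. *Constructive Approximation*, **39**, pp. 323–341.

[13] Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, **54**, pp. 2376–2382.

[14] Sonnleitner, M. and Ullrich, M. (2023). On the power of iid information for linear approximation. arXiv:2310.12740.

[15] Tucci, G. H. and Whiting, P. A. (2014). Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. *Journal of Theoretical Probability*, **27**. arXiv:1202.3184.

## APPENDIX: Proof of Lemma 5

The Fourier coefficients of $F$ are

$$F_\xi=T^{-d}\int f(x)\chi(x)e^{-i\xi\cdot x}\,dx\qquad(\xi\in\Gamma).$$

The support of $\chi$ has volume at most $T^d$, so $|F_\xi|\le(ML)^p$. For $L\ge\pi M$ this gives

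$$\pi^p|F_\xi|\le\sigma(\xi)\qquad(|\xi|_\infty<L^{-1/2}). \tag{13}$$

*In the first step we bound the remaining coefficients.* Let $t=|\xi|_\infty=|\xi_j|\ge L^{-1/2}$. Put $\tau=6c_4/(\delta L)$ and $D=(-i\xi_j)^{-1}\partial_j$. By Lemma 1, $|D^l\chi|\le(\tau/t)^l$ for $l\le3q$. For large $L$ we have $\tau/t\le\delta$.

Let $R(y)=\sum_{l<2q}\binom{-q}{l}y^l$ be a Taylor polynomial of $(1+y)^{-q}$. Then

$$(1+y)^qR(y)=1+\sum_{l=2q}^{3q-1}r_ly^l,\qquad\sum_l|r_l|\le2^q\binom{3q-1}{q}\le16^q .$$

The compactly supported function $\psi=e^{-i\xi\cdot x}R(D)\chi$ therefore satisfies

$$e^{-i\xi\cdot x}\chi=(-i\xi_j)^{-q}\partial_j^q\psi-e^{-i\xi\cdot x}\sum_lr_lD^l\chi,\qquad|\partial_j\psi|\le2t(1-\delta)^{-q}.$$

Integrating by parts $k$ times and using $\int\partial_j\psi=0$, we get

$$\left|\int f\,\partial_j^q\psi\right|=\left|\int\bigl(\partial_j^kf(x)-\partial_j^kf(0)\bigr)\partial_j\psi(x)\,dx\right|\le2T^{d+1}t(1-\delta)^{-q}.$$

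Hence

$$|F_\xi|\le2T(1-\delta)^{-q}t^{-k}+(16ML\tau^2/t)^q\,t^{-q}.$$

We have $L\tau^2/t\le36c_4^2\delta^{-2}L^{-1/2}$. So for large $L$ the last term is at most $t^{-q}\le Tt^{-k}$. Thus

$$|F_\xi|\le3T(1-\delta)^{-q}|\xi|_\infty^{-k}\qquad(|\xi|_\infty\ge L^{-1/2}). \tag{14}$$

*In the second step we truncate the Fourier series.* For $k>d$ it converges absolutely to $F$. Put

$$g(x)=\pi^pe^{-2\delta p}\sum_{\xi\in\Xi}F_\xi e^{i\xi\cdot x}.$$

Since $t^{-k}\le4t^{-p}$ for $t\le4$, (13) and (14) give

$$\|g\|_H\le12T(\#\Xi)^{1/2}(1-\delta)^{-q}e^{-2\delta p}.$$

Moreover,

$$\sum_{\xi\in\Gamma\setminus\Xi}|\xi|_\infty^{-k}\le4^{d+1-k}\sum_{\xi\in\Gamma\setminus\Xi}|\xi|_\infty^{-d-1}\le c_{12}T^d4^{-p}.$$

So (14) also gives

$$\|g-\pi^pe^{-2\delta p}F\|_\infty\le3c_{12}T^{d+1}(1-\delta)^{-q}e^{-2\delta p}\,(\pi/4)^p .$$

The factor $(1-\delta)^{-q}e^{-2\delta p}$ decays exponentially in $p$, whereas $T$ and $\#\Xi$ grow polynomially. Both assertions follow for large $p$. □
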